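\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Exact Clustering in\\
Degree-heterogeneous Latent Class Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree-heterogeneous latent class model describes binary responses from
subjects who differ both in class and in overall response rate. Lyu, Chen and
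Gu showed that their HeteroClustering algorithm recovers all class labels in
this model, even for sparse data with far more items than subjects. Their proof
rests on the row-wise perturbation theory of heteroskedastic PCA. We give a
short proof that uses only linear algebra and the matrix Bernstein inequality.
With $N$ subjects and $K$ classes, the iterations of the algorithm move the
leading eigenspace by $O(K/N)$, whereas clustering tolerates a movement of
order $\sqrt{K/N}$. Their convergence therefore need not be studied. The
initial eigenspace is controlled by deleting one subject and counting the ones
in each column of the data. The argument saves a factor $K$ in the
signal-to-noise condition, removes its dependence on the incoherence of the
item parameters, and applies to any number of iterations.
\end{abstract}

\section{Introduction}

Latent class analysis divides subjects into groups on the basis of their
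responses to many discrete items. In voting records and sequencing data,
members of one group can share a response profile and still respond at quite
different overall rates. \citet{LCG} introduced the Degree-heterogeneous Latent
Class Model (DhLCM) for such data. Their HeteroClustering algorithm estimates a
singular subspace by heteroskedastic PCA \citep[HeteroPCA,][]{ZCW}, normalizes
its rows, and applies $K$-means. Their main theorem says that, with high
probability, no subject is misclassified.

The existing proof imports a first-order expansion of the HeteroPCA estimator,
with a row-wise bound on the remainder, from \citet{YCF}. Two difficulties lie
behind that expansion. The first is that HeteroPCA is a nonlinear iteration
which reuses the data at every step. The second is that the entries of a Gram
matrix are dependent. To handle this dependence, \citet{YCF} follow
\citet{Cai} and study both leave-one-out and leave-two-out estimators.

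Exact clustering asks for less than an expansion. Each row of the estimated
subspace need only be correct up to a small constant fraction of its length. At
this accuracy, two observations remove the difficulties. Consider $N$ subjects
in $K$ balanced classes, with bounded degrees and condition number.

\emph{First}, HeteroPCA alters only the diagonal of its starting matrix. If the
current eigenvectors have rows of length $O(\sqrt{K/N})$, the next diagonal has
size $O(K/N)$ relative to the eigengap. The next eigenspace is then within
$O(K/N)$ of the initial one \emph{in spectral norm}. This is much less than the
length of a single row, so the row bound propagates by induction. Only the
initial eigenspace needs a probabilistic analysis.

\emph{Second}, once one subject has been left out, Bernstein's inequality
requires a bound on $\|Qy\|$, where $y$ is a column of the data and $Q$ is an
estimated projection that depends on $y$. A leave-two-out estimator would break
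this dependence. For binary data the triangle inequality
$\|Qy\|\le\|y\|_1\max_l\|Qe_l\|$ is already sufficient, and it holds whatever
the dependence.

The remaining ingredients are known, and we prove the forms we use. The
leave-one-out comparison and the self-bounding argument come from \citet{AFWZ};
see also \citet{Lei}. \citet{Braun} applied them to diagonal-deleted Gram
matrices. \citet{NST} applied a matrix Bernstein inequality to sums of
diagonal-deleted rank-one matrices. Separating HeteroPCA into a deterministic
and a random part is a strategy of \citet{ALP} and \citet{YCF}. Our $K$-means
lemma is an exchange argument of a familiar kind; see \citet{QZC} for related
results on well-separated balls.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:clust} describes
the algorithm, states the theorem, and compares it with earlier work.
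Section~\ref{sec:disc} discusses the scope of the argument. Complete proofs
follow in the Supplementary Material, with the central argument in
Section~\ref{sec:mainproof}.

\section{Degree-heterogeneous Latent Class Model}\label{sec:model}

We begin with notation. Let $[m]=\{1,\dots,m\}$, and let $e_i$ be the $i$-th
coordinate vector. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or
the spectral norm of a matrix, $\|\cdot\|_1$ is the $\ell_1$ norm of a vector,
$\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\sigma_k(\cdot)$ is the $k$-th
largest singular value. Rows and columns of $M$ are written $M_{i,:}$ and
$M_{:,j}$. For square $M$, its diagonal part is $\cD(M)$, and
$\cH(M)=M-\cD(M)$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and
$a\asymp b$ if also $b\lesssim a$.

There are $N$ subjects, $J$ items and $K\ge2$ nonempty classes. Subject $i$ has
a label $s_i\in[K]$ and a degree $\omega_i>0$, and $\cC_k=\{i:s_i=k\}$. The
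item parameters form a nonnegative matrix
$\Theta=(\theta_{j,k})\in\RR^{J\times K}$ of rank $K$. We observe
$R\in\{0,1\}^{N\times J}$, whose entries are independent with
\[
 \PP(R_{i,j}=1)=X_{i,j}:=\omega_i\theta_{j,s_i}.
\]
Thus $R=X+E$, where the signal $X$ has rank $K$ and the noise $E$ has
independent centered entries.

\section{HeteroClustering Algorithm and Its Analysis}\label{sec:clust}

Let $h(\hat s,s)$ be the fraction of subjects misclassified by $\hat s$,
minimized over permutations of the labels. Exact clustering means
$h(\hat s,s)=0$.

\subsection{HeteroClustering Algorithm}

The noiseless case explains the method. Put
\[
 w_k=\Big(\sum_{i\in\cC_k}\omega_i^2\Big)^{1/2},\qquad
 v_k=\frac1{w_k}\sum_{i\in\cC_k}\omega_ie_i,\qquad
 u_i=\frac{\omega_i}{w_{s_i}}\in(0,1].
\]
The vectors $v_1,\dots,v_K$ are orthonormal, and
\begin{equation}\label{eq:factor}
 X=(v_1,\dots,v_K)\,\mathrm{diag}(w_1,\dots,w_K)\,\Theta^\top .
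\end{equation}
The orthogonal projection onto the column space of $X$ is therefore
$P=\sum_kv_kv_k^\top$, and
\begin{equation}\label{eq:oracle}
 Pe_i=u_iv_{s_i}.
\end{equation}
Normalizing $Pe_i$ removes the degree and reveals the class. Given $R$, $K$ and
an integer $T_0\ge0$, HeteroClustering imitates this as follows.
\begin{enumerate}
\item \textbf{HeteroPCA.} Set $M^{(0)}=\cH(RR^\top)$ and
$M^{(t+1)}=\cH(M^{(t)})+\cD(\bar M^{(t)})$, where $\bar M^{(t)}$ is the best
rank-$K$ approximation (truncated SVD) of $M^{(t)}$. Let
$\hat U\in\RR^{N\times K}$ contain the $K$ leading orthonormal eigenvectors of
$M^{(T_0)}$.
\item \textbf{$\ell_2$ normalization.} Scale each row of $\hat U$ to unit
length.
\item \textbf{$K$-means.} Return labels $\hat s$ that minimize the $K$-means
objective for these rows.
\end{enumerate}

\subsection{Technical Assumptions and Key Quantities}

We work under the two assumptions of \citet{LCG}.

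\begin{assumption}[Balanced cluster sizes]\label{as:size}
$\min_k|\cC_k|\ge\beta\max_k|\cC_k|$ for a constant $\beta\in(0,1)$.
\end{assumption}

\begin{assumption}[Constant degrees]\label{as:deg}
All $\omega_i$ lie between two positive constants.
\end{assumption}

The sparsity, separation, condition number and incoherence of $\Theta$ are
\[
 \theta_{\max}=\max_{j,k}\theta_{j,k},\quad
 \Delta=\min_{k\ne l}\|\Theta_{:,k}-\Theta_{:,l}\|,\quad
 \kappa=\frac{\|\Theta\|}{\sigma_K(\Theta)},\quad
 \mu_\Theta=\frac{J\max_j\|\Theta_{j,:}\|^2}{\|\Theta\|_{\rm F}^2}.
\]
Note that $\mu_\Theta\ge1$. We need $\mu_\Theta$ only to compare results.

\subsection{Exact Clustering}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:size} and~\ref{as:deg} hold, with $J\gtrsim N$ and
$\kappa=O(1)$. There is a constant $C$, depending only on the constants in
these hypotheses, such that if $N\ge CK$ and
\begin{equation}\label{eq:snr}
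 \frac{\Delta^2}{\theta_{\max}}\ge CK\sqrt{\frac JN}\,\log J,
\end{equation}
then
\[
 \PP\big(h(\hat s,s)=0\text{ for every }T_0\ge0\big)\ge1-(N+J)^{-20}.
\]
\end{theorem}

Theorem~1 of \citet{LCG} gives exact clustering with the same probability. It
has $\mu_\Theta K^2$ in place of $K$ in \eqref{eq:snr}, and it also requires
$N\gtrsim\log^2J$, $J\gtrsim\log^4J$ and a lower bound on $T_0$.

\begin{remark}[The condition $N\ge CK$]
\citet{LCG} obtain their Theorem~1 as a simplified form of Theorem~S.5 in their
supplement. That theorem assumes $N\gtrsim\mu_\Theta K^3\log^2(N+J)$, which is
stronger than our condition. The simplified statement abbreviates this to
$N\gtrsim\log^2J$, which is still stronger than ours when $K$ is bounded. When
$K$ is unrestricted, the abbreviation cannot be taken literally, as the next
proposition shows.
\end{remark}

\begin{proposition}\label{prop:nec}
For each integer $m\ge2$ there is a sequence of models with $\beta=1/m$ and
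$N/K\to m$ that eventually satisfies the hypotheses displayed in Theorem~1 of
\citet{LCG}, for any value of its signal-to-noise constant, and in which exact
clustering fails with probability at least $1/2$.
\end{proposition}

\begin{remark}[General degrees]
Corollary~\ref{cor:gen} allows unbounded $\kappa$ and degree ratios, and any
ratio $J/N$. It also implies the general Theorem~S.5 of \citet{LCG}, including
its exponential error bound; see Remark~\ref{rem:gen}.
\end{remark}

\paragraph{Comparison to analyses of HeteroPCA.}
\citet{ALP} and \citet{YCF} show that the iterates approach an idealized matrix
whose diagonal is unbiased. This yields error bounds that vanish with the
noise, as statistical inference requires. We compare every iterate with the
starting matrix $M^{(0)}$ and accept an error of order $K/N$. The comparison
takes one paragraph (Step~4 in Section~\ref{sec:mainproof}).

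\paragraph{Comparison to diagonal deletion in bipartite block models.}
The closest argument for the initial eigenspace is that of \citet{Braun}, which
also deletes only one subject. It treats block models without degree
correction, with $K$ fixed, $J\gtrsim N\log^2N$ and $J\theta_{\max}^2=o(1)$. In
that setting it reaches the sparsity $NJ\theta_{\max}^2\gtrsim\log N$, which is
logarithmically better than \eqref{eq:snr}. It does so by a combinatorial
discrepancy argument and an adaptation of the perturbation theory of
\citet{Lei}. More recently, \citet{Qing} obtained exact recovery for
row-normalized diagonal deletion in degree-corrected co-blockmodels. That work
builds on \citet{Cai}, and its conditions involve the incoherence of both
singular subspaces. Neither paper treats the HeteroPCA iterates.

\section{Discussion}\label{sec:disc}

Under the conditions of Theorem~\ref{thm:main}, diagonal deletion already
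clusters exactly, and the HeteroPCA iterations are too small to change the
outcome. Together with the column-sum bound, this removes the need for a
convergence analysis, leave-two-out estimators and a first-order expansion.

The argument has two limits. \emph{First}, it does not show that HeteroPCA
reduces bias, so it does not replace the expansion that \citet{LCG} use for
inference on $\Theta$. \emph{Second}, we treat the Bernoulli model of their
main theorem, and not their separate Binomial and Poisson extensions.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{theorem}{0}
\setcounter{assumption}{0}\setcounter{remark}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\thecorollary}{S.\arabic{corollary}}
\renewcommand{\theassumption}{S.\arabic{assumption}}
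\renewcommand{\theremark}{S.\arabic{remark}}

\begin{center}\Large\bf Supplementary Material\end{center}

Sections~\ref{sec:not} and~\ref{sec:lem} fix notation and state three tools.
Section~\ref{sec:proofs} proves a general theorem and deduces
Theorem~\ref{thm:main}. Section~\ref{sec:aux} proves the two deterministic
tools and Proposition~\ref{prop:nec}.

\section{Additional Notations and General Assumptions}\label{sec:not}

Put $n=N+J\ge4$, $L=\log n\ge1$, $p=\omega_{\max}\theta_{\max}$ and $d=Np+L$.
The subscripts $\max$ and $\min$ on $\omega$ and $u$ denote extremes over
subjects. Every entry of $X$ is at most $p$. Let $r_i=R^\top e_i$ and
$x_i=X^\top e_i$, and define
\[
 A=XX^\top,\quad G=\cH(RR^\top),\quad W=G-A,\quad
 \lambda=\sigma_K(A),\quad \tau=\|A\|/\lambda\ge1.
\]
Since $X=PX$, equation \eqref{eq:oracle} gives
\begin{equation}\label{eq:rows}
 A_{i,i}=\|x_i\|^2\le\tau\lambda u_i^2,\qquad \|Ae_i\|\le\tau\lambda u_i .
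\end{equation}
We use the same noise level as \citet{LCG}, namely
\[
 \xi=p\sqrt{NJ}\,L+\sqrt{\tau\lambda NpL},\qquad \eps=\xi/\lambda .
\]
Because $\tau\lambda\le\|X\|_{\rm F}^2\le NJp^2$, we have
$\tau\lambda dL\le\tau\lambda NpL+NJp^2L^2\le\xi^2$. Equivalently,
\begin{equation}\label{eq:d}
 \tau dL\le\eps^2\lambda .
\end{equation}
The columns of $R$ will contain $O(d)$ ones, and \eqref{eq:d} is the reason
that counting them suffices.

For symmetric $M$, let $\Pi(M)$ be the orthogonal projection onto the span of
the eigenvectors with eigenvalue greater than $\lambda/2$. Thus $\Pi(A)=P$. Let
$G_i$ be $G$ with its $i$-th row and column set to zero, and put
\[
 Q=\Pi(G),\qquad Q_i=\Pi(G_i),\qquad
 \cM=\{M=M^\top:\|M-A\|\le\lambda/4\}.
\]
The matrix $Q_i$ is a function of the rows of $R$ other than the $i$-th, and
$Q_ie_i=0$ because $G_ie_i=0$. Consequently \emph{$Q_iR$ is independent of
$r_i$}.

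In Corollary~\ref{cor:gen}, the following condition from \citet{LCG} takes the
place of Assumption~\ref{as:deg}.

\begin{assumption}[Balanced degrees across clusters]\label{as:gen}
$\max_kw_k\lesssim\min_kw_k$.
\end{assumption}

\section{Technical Lemmas}\label{sec:lem}

The first lemma is the only probabilistic result that we quote.

\begin{lemma}[Matrix Bernstein; {\citealp[Theorem~1.6]{Tropp}}]\label{lem:bern}
Let $Y_1,\dots,Y_m$ be independent centered $a\times b$ random matrices with
$\|Y_j\|\le B$. Suppose that $\|\sum_j\EE Y_jY_j^\top\|$ and
$\|\sum_j\EE Y_j^\top Y_j\|$ are at most $V$. Then, for $t>0$,
\[
 \PP\Big(\Big\|\sum_jY_j\Big\|\ge t\Big)
 \le(a+b)\exp\Big(-\frac{t^2/2}{V+Bt/3}\Big).
\]
\end{lemma}

If $a+b\le2n$, it follows that $\|\sum_jY_j\|\lesssim\sqrt{VL}+BL$ with
probability at least $1-n^{-30}$. For vectors and scalars we may take
$V=\sum_j\EE\|Y_j\|^2$. The second lemma is a form of the Davis--Kahan theorem.

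\begin{lemma}\label{lem:gap}
Each $M\in\cM$ has $K$ eigenvalues in $[3\lambda/4,\,5\tau\lambda/4]$, and its
other eigenvalues lie in $[-\lambda/4,\lambda/4]$. For $M,M'\in\cM$,
\[
 \|\Pi(M)-\Pi(M')\|\le\frac2\lambda\,\|(M-M')\Pi(M)\| .
\]
\end{lemma}

\begin{lemma}\label{lem:km}
Let Assumption~\ref{as:size} hold, and let $y_1,\dots,y_N\in\RR^N$ satisfy
$\|y_i-v_{s_i}\|\le\sqrt\beta/10$. If labels $\hat s\in[K]^N$ and centers
$z_1,\dots,z_K$ minimize $\sum_i\|y_i-z_{\hat s_i}\|^2$, then $h(\hat s,s)=0$.
\end{lemma}

\section{Proofs of Results in Section~\ref{sec:clust}}\label{sec:proofs}

\subsection{General Versions of Results in Section~\ref{sec:clust}}

Define
\begin{equation}\label{eq:delta}
 \delta=\eps\Big(\tau+\frac{\sqrt{K/N}}{u_{\min}}\Big)
 +\eps^2\,\frac{u_{\max}}{u_{\min}}+\frac{\tau u_{\max}^2}{u_{\min}} .
\end{equation}
In the setting of Theorem~\ref{thm:main} we have $\tau\asymp1$,
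$u_i\asymp\sqrt{K/N}$ and $\eps\le1$, so that $\delta\asymp\eps+\sqrt{K/N}$.
All implied constants in the next theorem and its proof are absolute.

\begin{theorem}\label{thm:gen}
There is an absolute constant $c>0$ with the following property. If
Assumption~\ref{as:size} holds and $\delta\le c\sqrt\beta$, then with
probability at least $1-n^{-20}$, for every $T_0\ge0$,
\[
 \|(\hat U\hat U^\top-P)e_i\|\lesssim\delta u_i\ \text{ for all }i\in[N],
 \qquad\text{and}\qquad h(\hat s,s)=0 .
\]
\end{theorem}

To express the hypothesis through the model parameters, let
\[
 \omega_*=\Big(\frac1N\sum_i\omega_i^2\Big)^{1/2},\qquad
 \mu_\omega=\frac{\omega_{\max}}{\omega_*},\qquad
 \rho=\frac{\omega_*}{\omega_{\min}},\qquad
 \gamma=\frac{\sqrt{\omega_{\max}\omega_*}}{\omega_{\min}} .
\]

\begin{corollary}\label{cor:gen}
Let Assumptions~\ref{as:size} and~\ref{as:gen} hold, and let $C$ be large
enough in terms of their constants. The conclusions of Theorem~\ref{thm:gen}
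hold if
\begin{equation}\label{eq:gen}
 N\ge C\kappa^4\mu_\omega^4\rho^2K,\qquad
 \frac{\Delta^2}{\theta_{\max}}\ge
 C\,\frac{\mu_\omega K}{\omega_*}
 \Big(\kappa^4\gamma\sqrt{\frac JN}+\kappa^8\gamma^2\Big)L .
\end{equation}
\end{corollary}

\begin{remark}\label{rem:gen}
Theorem~S.5 of \citet{LCG} assumes
$N\gtrsim\mu_\Theta\kappa^8\mu_\omega^4K(K^2L^2+\rho^2)$ and
\[
 \frac{\Delta^2}{\theta_{\max}}\gtrsim\frac{\mu_\omega K}{\omega_*}
 \Big(\mu_\Theta^{1/4}K^{1/2}\kappa^4
 \frac{\omega_{\max}^2}{\omega_{\min}^2}\sqrt{\frac JN}
 +\mu_\Theta^{1/2}K\kappa^8\gamma^2\Big)L,
\]
with the constants understood to be sufficiently large. These conditions imply
\eqref{eq:gen}, since $\gamma\le\omega_{\max}/\omega_{\min}$. We obtain exact
clustering, and hence $\EE h(\hat s,s)\le n^{-20}$. This gives both conclusions
of that theorem, because its error bound is a sum of exponential terms and
$O(n^{-20})$.
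\end{remark}

\subsection{Preliminary Results for Section~\ref{sec:clust}}

\begin{lemma}[Event $\mathcal B_{\sf good}$]\label{lem:good}
Suppose $\eps\le1$. On an event $\mathcal B_{\sf good}$ of probability at least
$1-n^{-20}$, the following hold for all $i\in[N]$ and $j\in[J]$:
\begin{enumerate}
\item[(a)] $\|R_{:,j}\|_1\lesssim d$ and $\|r_i\|_1\lesssim Jp+L$;
\item[(b)] $\|G-\cH(A)\|\lesssim\xi$;
\item[(c)] $\|Ex_i\|\lesssim\xi u_i$;
\item[(d)] $\|Q_iR(r_i-x_i)\|\lesssim
 \sqrt{pL}\,\|Q_iR\|_{\rm F}+L\max_{j\in[J]}\|Q_iR_{:,j}\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:bern} a total of $n+1+2N\le3n$ times, so the failure
probability is at most $3n^{-29}\le n^{-20}$.

(a) A column sum has mean and variance at most $Np$, and a row sum has mean and
variance at most $Jp$. Take $B=1$.

(b) Write $G=\sum_jY_j$ with $Y_j=\cH(R_{:,j}R_{:,j}^\top)$. Then
$\EE G=\cH(A)$ and $\|Y_j\|\le\|R_{:,j}\|_1$. For all $a,b\in[N]$,
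\[
 \EE(Y_j^2)_{a,b}=\EE[R_{a,j}R_{b,j}]\sum_{l\notin\{a,b\}}X_{l,j}
 \le Np\,\EE[R_{a,j}R_{b,j}] .
\]
The spectral norm is monotone on matrices with nonnegative entries. Also,
$\EE RR^\top-A$ is diagonal with entries in $[0,Jp]$. Hence
\[
 \Big\|\sum_j\EE Y_j^2\Big\|\le Np\,\|\EE RR^\top\|\le Np(\tau\lambda+Jp)=:V .
\]
Let $Y_j'=Y_j$ if column $j$ satisfies the bound in (a), and $Y_j'=0$
otherwise. These matrices are independent, $\|Y_j'-\EE Y_j'\|\lesssim d$, and
$\EE(Y_j'-\EE Y_j')^2\preceq\EE(Y_j')^2\preceq\EE Y_j^2$. Therefore
$\|\sum_j(Y_j'-\EE Y_j')\|\lesssim\sqrt{VL}+dL$. When (a) holds,
$\sum_jY_j'=G$. The truncation changes the mean by at most $JNn^{-30}\le1$ in
norm. Finally, $\sqrt{VL}\le\xi$, and $1\le dL\le\xi$ by \eqref{eq:d}.

(c) For $Ex_i=\sum_{l,j}E_{l,j}X_{i,j}e_l$, take $V=Np\|x_i\|^2$ and
$B=\|x_i\|$. This gives $\|Ex_i\|\lesssim\sqrt{dL}\,\|x_i\|\le\xi u_i$, by
\eqref{eq:rows} and \eqref{eq:d}.

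(d) Condition on all rows except the $i$-th, which fixes $Q_iR$. For the sum
$\sum_jE_{i,j}Q_iR_{:,j}$, take $V=p\|Q_iR\|_{\rm F}^2$ and
$B=\max_j\|Q_iR_{:,j}\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{sec:mainproof}

We take $c$ small, so that $\eps\le\delta\le1$, and argue deterministically on
$\mathcal B_{\sf good}$. Since $W=G-\cH(A)-\cD(A)$ and
$\tau u_{\max}\le\delta$, Lemma~\ref{lem:good}(b) and \eqref{eq:rows} give
\begin{equation}\label{eq:W}
 \tau\|W\|\lesssim(\tau\eps+\tau^2u_{\max}^2)\lambda\lesssim\delta\lambda .
\end{equation}
In particular $G\in\cM$. Define the largest relative row error
\[
 \eta=\max_i\frac{\|(Q-P)e_i\|}{u_i},\qquad\text{so that}\qquad
 \|Qe_i\|\le(1+\eta)u_i .
\]
Steps 1--3 show that $\eta\lesssim\delta$.

\paragraph{Step 1: deleting one subject.}
Fix $i$ and let $g=Ge_i$. As $G_{i,i}=0$, we have
$G-G_i=e_ig^\top+ge_i^\top$. By \eqref{eq:rows} and \eqref{eq:W},
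$\|g\|\le\|W\|+\tau\lambda u_i\lesssim\delta\lambda$. Thus
$\|G_i-A\|\lesssim\delta\lambda$, so $G_i\in\cM$ and $Q_i$ has rank $K$.
Because $Q$ commutes with $G$,
\[
 \|(G-G_i)Q\|\le\|Qg\|+\|g\|\,\|Qe_i\|\le2\|G\|\,\|Qe_i\| .
\]
Lemma~\ref{lem:gap} now gives
\begin{equation}\label{eq:loo}
 \|Q-Q_i\|\le5\tau(1+\eta)u_i,\qquad\text{and hence}\qquad
 \max_l\|Q_ie_l\|\le6\tau(1+\eta)u_{\max} .
\end{equation}

\paragraph{Step 2: the noise in one row.}
Since $Q_ie_i=0$,
\begin{equation}\label{eq:split}
 Q_iWe_i=Q_i(Rr_i-Xx_i)=Q_iEx_i+Q_iR(r_i-x_i).
\end{equation}
Lemma~\ref{lem:good}(c) bounds the first term. For the second, we estimate the
two quantities in Lemma~\ref{lem:good}(d). The diagonal entries of $RR^\top$
are the row sums of $R$, and $L\le\lambda$ by \eqref{eq:d}. So
$\|R\|^2\le\|G\|+\max_l\|r_l\|_1\lesssim\tau\lambda+Jp$, and
\[
 \sqrt{pL}\,\|Q_iR\|_{\rm F}\le\sqrt{pLK}\,\|R\|\lesssim\xi\sqrt{K/N}.
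\]
Each column of $R$ is a sum of $O(d)$ coordinate vectors. The triangle
inequality, \eqref{eq:loo} and \eqref{eq:d} therefore give
\[
 L\max_j\|Q_iR_{:,j}\|\lesssim dL\max_l\|Q_ie_l\|
 \lesssim\eps^2\lambda(1+\eta)u_{\max}.
\]
Inserting these bounds in \eqref{eq:split} and using \eqref{eq:delta}, we
obtain
\begin{equation}\label{eq:noise}
 \|Q_iWe_i\|\lesssim
 \lambda\big(\eps u_i+\eps\sqrt{K/N}+\eps^2(1+\eta)u_{\max}\big)
 \le\delta\lambda(1+\eta)u_i .
\end{equation}

\paragraph{Step 3: closing the inequality.}
Write $Q-P=(Q-P)P+Q(I-P)$. By Lemma~\ref{lem:gap},
$\lambda\|(Q-P)Pe_i\|\le2\|W\|u_i$. For the other term, note that
$\lambda\|Qy\|\le2\|QGy\|$ for every $y$, and that $G(I-P)=W(I-P)$. Hence
\[
 \lambda\|Q(I-P)e_i\|\le2\|QW(I-P)e_i\|\le2\|QWe_i\|+2\|W\|u_i .
\]
Adding the two bounds and replacing $Q$ by $Q_i$ gives
\[
 \lambda\|(Q-P)e_i\|\le4\|W\|u_i+2\|Q-Q_i\|\,\|W\|+2\|Q_iWe_i\|
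 \lesssim\delta\lambda(1+\eta)u_i,
\]
by \eqref{eq:W}, \eqref{eq:loo} and \eqref{eq:noise}. Divide by $\lambda u_i$
and maximize over $i$ to get $\eta\lesssim\delta(1+\eta)$. For small $c$, this
yields $\eta\lesssim\delta$.

\paragraph{Step 4: the HeteroPCA iterations.}
Let $P_t=\Pi(M^{(t)})$, and take $c$ small enough that $\eta+10\delta<1$. We
show by induction that, for all $t\ge0$,
\begin{equation}\label{eq:ind}
 M^{(t)}\in\cM\qquad\text{and}\qquad\|P_t-Q\|\le10\delta u_{\min}.
\end{equation}
This holds for $M^{(0)}=G$. If it holds for $t$, then
$\|P_te_i\|\le(1+\eta+10\delta)u_i\le2u_{\max}$ for all $i$. The eigenvalue
bounds of Lemma~\ref{lem:gap} give $\bar M^{(t)}=P_tM^{(t)}P_t$. The
off-diagonal entries never change, so $M^{(t+1)}=G+\cD(P_tM^{(t)}P_t)$, and
\[
 \|M^{(t+1)}-G\|\le\|M^{(t)}\|\max_i\|P_te_i\|^2
 \le5\tau\lambda u_{\max}^2\le5\delta\lambda u_{\min}.
\]
With \eqref{eq:W}, this puts $M^{(t+1)}$ in $\cM$. Lemma~\ref{lem:gap} then
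gives \eqref{eq:ind} for $t+1$.

It follows that $\hat U\hat U^\top=P_{T_0}$ and
$\|(P_{T_0}-P)e_i\|\le(\eta+10\delta)u_i\lesssim\delta u_i$. This is the first
assertion. It also shows that no row of $\hat U$ vanishes.

\paragraph{Step 5: normalization and $K$-means.}
The isometry $z\mapsto\hat Uz$ from $\RR^K$ into $\RR^N$ sends the $i$-th
normalized row of $\hat U$ to $y_i=P_{T_0}e_i/\|P_{T_0}e_i\|$. The $K$-means
cost of a partition depends only on pairwise distances, so $\hat s$ is also
optimal for $y_1,\dots,y_N$. Nonzero vectors satisfy
$\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$. By \eqref{eq:oracle},
\[
 \|y_i-v_{s_i}\|\le2(\eta+10\delta)\le\sqrt\beta/10
\]
when $c$ is small. Lemma~\ref{lem:km} gives $h(\hat s,s)=0$. \qed

\subsection{Proofs of Corollary~\ref{cor:gen} and Theorem~\ref{thm:main}}

Here the implied constants may depend on those in the assumptions, but not on
$C\ge1$. Assumption~\ref{as:gen} gives $w_k^2\asymp N\omega_*^2/K$. Also
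$\Delta\le\sqrt2\,\|\Theta\|=\sqrt2\,\kappa\,\sigma_K(\Theta)$. By
\eqref{eq:factor},
\[
 u_i\asymp\frac{\omega_i}{\omega_*}\sqrt{\frac KN},\qquad
 \tau\lesssim\kappa^2,\qquad
 \lambda\gtrsim\frac{N\omega_*^2\Delta^2}{K\kappa^2}.
\]
The second condition in \eqref{eq:gen} thus gives
$\lambda/(NpL)\gtrsim C(\kappa^2\gamma\sqrt{J/N}+\kappa^6\gamma^2)$, and so
\[
 \eps=\frac{NpL}{\lambda}\sqrt{\frac JN}+\sqrt{\frac{\tau NpL}{\lambda}}
 \lesssim\frac1{\sqrt C\,\kappa^2\gamma}.
\]
We have $1\le\rho\le\gamma$ and $\omega_{\max}/\omega_{\min}\le\gamma^2$. Using
also the first condition in \eqref{eq:gen},
\[
 \delta\lesssim\eps(\kappa^2+\gamma)+\eps^2\gamma^2
 +\kappa^2\mu_\omega^2\rho\sqrt{K/N}\lesssim C^{-1/2}.
\]
For large $C$, Theorem~\ref{thm:gen} applies. This proves the corollary.

Under the hypotheses of Theorem~\ref{thm:main}, Assumption~\ref{as:gen} holds
and $\omega_*,\mu_\omega,\rho,\gamma,\kappa\asymp1$. Moreover $J\gtrsim N$
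gives $1\lesssim\sqrt{J/N}$ and $L\lesssim\log J$. Hence $N\ge CK$ and
\eqref{eq:snr}, with a large enough constant, imply \eqref{eq:gen}. \qed

\section{Auxiliary Proofs of Propositions and Lemmas}\label{sec:aux}

\subsection{Proof of Proposition~\ref{prop:nec}}

Let $K\to\infty$, $b=K^5$ and $\omega_i=1$. Divide $J=(K+1)b$ items into $K+1$
blocks of size $b$. Let the first three columns of $\Theta$ be the indicators
of block $1$, of blocks $2$ and $3$, and of blocks $3$ and $4$. For $k\ge4$,
let column $k$ be the indicator of block $k+1$. Then $\theta_{\max}=1$,
$\Delta^2=2b$, $\kappa=\sqrt3$ and $\mu_\Theta\le2$.

Give the first four subjects the labels $(1,1,2,3)$ in one model and
$(2,3,1,1)$ in another. In both, add the same $m$ subjects to each class
$k\ge4$, so that $N=4+m(K-3)$. For large $K$ we have $J\ge N\ge\log^2J$ and
$J\ge\log^4J$, and
\[
 \mu_\Theta K^2\sqrt{J/N}\log J=O(K^{9/2}\log K)=o(\Delta^2/\theta_{\max}).
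\]
So both models satisfy the hypotheses, with any common admissible $T_0$.

In both models $R=X$ almost surely. In both, $G_{1,2}=G_{3,4}=b$, and all other
entries above the diagonal in the first four rows of $G$ vanish. The two models
therefore have the same $G$ but different partitions. The algorithm sees the
data only through $G$. However it breaks ties, it fails with probability at
least $1/2$ in one of the two models. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

The eigenvalue bounds follow from Weyl's inequality. Put
$S=(I-\Pi(M'))\Pi(M)$. The two projections have equal rank, so
$\|\Pi(M)-\Pi(M')\|=\|S\|$. The eigenvalue bounds give
$\|SM\|\ge\frac34\lambda\|S\|$ and $\|M'S\|\le\frac14\lambda\|S\|$. Hence
\[
 \tfrac12\lambda\|S\|\le\|SM-M'S\|
 =\|(I-\Pi(M'))(M-M')\Pi(M)\|\le\|(M-M')\Pi(M)\| .
\]
This is the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:km}}

Centers are counted with multiplicity. Call class $k$ \emph{missed} if no
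center lies within distance $0.4$ of $v_k$. Otherwise, call it \emph{matched}
if exactly one center lies within distance $0.7$ of $v_k$, and \emph{shared} if
at least two do. Let $b$ be the number of missed classes. The balls of radius
$0.7$ about the $v_k$ are disjoint, since $\|v_k-v_l\|=\sqrt2$ for $k\ne l$.
There are $K$ centers and $K$ classes, so at most $b$ classes are shared.

A point of a matched class is within $0.5$ of the center in its ball, and
farther than $0.6$ from every other center. By optimality it is assigned to the
center in its ball.

Consider the competitor that uses the true labels, keeps the center of each
matched class, and uses $v_k$ as the center of every other class $k$. The cost
of the matched classes is unchanged. The other classes cost at least
$(0.3)^2\,b\min_k|\cC_k|$ in the minimizer. In the competitor they cost at most
\[
 2b\max_k|\cC_k|\cdot\frac{\beta}{100}\le0.02\,b\min_k|\cC_k| .
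\]
Optimality forces $b=0$. Every class is therefore matched, to a center of its
own, and $h(\hat s,s)=0$. \qed

\end{document}
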